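# A SHORT PROOF OF A CORRECTED DUALITY THEOREM FOR CONTINUOUS TIME PROGRAMMING WITH TIME DELAYED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper concerns the main result of the report of Farr and Hanson [1], their Theorem 2. It asserts that an optimal solution of a concave program with time lags can be completed to a dual solution of equal value. Their argument linearizes the program, appeals to the duality theorem of an earlier report, and then restores the lags. The proof given here has two steps: an explicit formula turns any bounded nonnegative function into a feasible one, and one separation of convex sets produces the multiplier. It uses no linearized program, discretization, compactness argument or earlier duality theorem.

The theorem cannot be proved exactly as printed, because that statement is false. Section 3 gives counterexamples of two kinds. Theorem 2 below has the full conclusion of [1], with two corresponding corrections to the hypotheses: the sign condition on the kernels must respect the lags, and a certain positive slope must be uniformly positive. Two other hypotheses of [1] are dropped. For problems outside the corrected hypotheses, Corollary 2.2 characterizes when the conclusion holds. Theorem 4 shows that the optimal values still agree under the hypotheses of the existence theorem.

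The program is the following.

**Primal Problem.** Maximize

$$L(z)=\int_0^T\phi(z(t))\,dt \tag{1}$$

subject to

$$f(z(t),t)\le c(t)+\sum_{j=0}^r\int_0^t g_j(z(s-\alpha_j),t,s-\alpha_j)\,ds,\qquad 0\le t\le T, \tag{2}$$

$$z(t)\ge0\quad(0\le t\le T),\qquad z(t)=0\quad(t<0). \tag{3}$$

Here $z$ is bounded and measurable with values in $\mathbb R^n$, the functions $f,c,g_j$ take values in $\mathbb R^m$, and $\alpha_j\ge0$. Constraints are imposed almost everywhere. The version of Theorem 2 with constraints at every $t$ is deduced after its proof.

In their first argument $x$, the function $\phi$ and the components of $g_j$ are concave and differentiable, and the components of $f$ are convex and differentiable. The data and their gradients are jointly and separately measurable in the time variables, and bounded when $x$ is bounded. As in the changes of variable in [1], $g_j(0,t,s)=0$ for $s<0$; any other history can be absorbed into $c$. Writing $\partial_k=\partial/\partial x_k$, we assume with [1] that for all $x\ge0$ and all $t,i,k$,

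$$\partial_kf_i(x,t)\ge0,\qquad \sum_{l=1}^m\partial_kf_l(x,t)>0. \tag{4}$$

Linear data without lags give the problem studied by Tyndall [12], Levinson [7], Grinold [4] and Schechter [10]. Hanson and Mond [5] allowed a concave objective. The classical proofs pass to the limit in discretized programs, as does the more recent proof of Wu [13]. Shapiro [11] treats linear problems through the optimal value function. Nonlinear constraints are treated under constraint qualifications in [9] and, for constraints without integral terms, in [8].

The passage from an error bound to an exact penalty, and from there to a multiplier, is standard; see Gale [3] and Burke [2]. Comparison with a scalar Volterra equation, and the requirement that nonzero coefficients stay away from zero, come from Levinson [7]. The contribution here is the explicit error bound of Lemma 2, which replaces the linear theory and needs no strictly feasible point.

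To state the dual, collect the lags into one kernel and define the constraint excess:

$$G(x,t,s)=\sum_{j:\ \alpha_j\le t-s}g_j(x,t,s),\qquad (Hz)(t)=f(z(t),t)-c(t)-\int_0^tG(z(s),t,s)\,ds .$$

Then (2) reads $Hz\le0$, and $H$ is componentwise convex. A prime denotes transposition, $\nabla f$ is the $n\times m$ matrix $(\partial_kf_i)$, and $\langle v,w\rangle=\int_0^Tv'w\,dt$. Put

$$\Lambda(u,w)=L(u)-\langle w,Hu\rangle,$$

$$D(u,w)(t)=\nabla\phi(u(t))-\nabla f(u(t),t)\,w(t)+\int_t^T\nabla G(u(t),s,t)\,w(s)\,ds .$$

**Dual Problem.** Over essentially bounded measurable $u,w$, minimize

$$J(u,w)=\Lambda(u,w)-\langle D(u,w),u\rangle \tag{5}$$

subject to

$$u\ge0,\qquad w\ge0,\qquad D(u,w)\le0. \tag{6}$$

If $w$ is extended by zero beyond $T$, the integral in $D$ equals $\sum_j\int_t^T\nabla g_j(u(t),s+\alpha_j,t)\,w(s+\alpha_j)\,ds$. Fubini's theorem and the same substitution in $\Lambda$ identify (5)–(6) with Dual Problem I of [1].

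We write $|x|=\sum_k|x_k|$ and $\|z\|=\int_0^T|z|\,dt$. Positive parts are taken componentwise, and $Z_R$ is the set of measurable functions from $[0,T]$ to $[0,R]^n$.

## 2. RESULTS

The existence proof in [1] takes for granted that, for some constant $A$,

$$\sum_i\partial_kf_i(0,t)\ge A>0\qquad\text{for all }k,t. \tag{7}$$

We use (7) only in Theorems 1 and 4. The proof of Theorem 2 depends on neither of them.

**Theorem 1.** *Under (7), a feasible Primal Problem attains its maximum.*

**Proof of Theorem 1.** Convexity gives $\sum_i[f_i(x,t)-f_i(0,t)]\ge A|x|$ for $x\ge0$, and each $G_i$ lies below its tangent plane at $0$. Hence there is a constant $B>0$ such that, for every bounded $z\ge0$ and every $t$, some index $i$ satisfies

$$f_i(z(t),t)-f_i(0,t)\ge\frac Am|z(t)|,\qquad (Hz)_i(t)\ge\frac Am|z(t)|-B\Big(1+\int_0^t|z|\,ds\Big). \tag{8}$$

A feasible $z$ thus obeys $|z(t)|\le\beta(1+\int_0^t|z|\,ds)$ with $\beta=mB/A$. Gronwall's inequality gives $|z(t)|\le R_0:=\beta e^{\beta T}$ almost everywhere.

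Each $Z_R$ is bounded, closed and convex in $L^2$, and so is weakly compact. On it, the functionals $-L$ and

$$V(z)=\int_0^T\sum_i\big[(Hz)_i^+\big]^2dt$$

are convex and norm continuous, hence weakly lower semicontinuous. Therefore the feasible set $\{z\in Z_{R_0}:V(z)=0\}$ is weakly compact, and $L$ has a maximum on it. Q.E.D.

**Lemma 1.** *(a) If $(u,w)$ is dual feasible, then $\Lambda(z,w)\le J(u,w)$ for all bounded $z\ge0$. In particular, $L(z)\le J(u,w)$ for feasible $z$.*

*(b) Let $u\in Z_{R-1}$ and $0\le w\in L^\infty$. If $\langle D(u,w),z-u\rangle\le0$ for all $z\in Z_R$, then $(u,w)$ is dual feasible and $J(u,w)=\Lambda(u,w)$. This applies whenever $u$ maximizes $\Lambda(\cdot,w)$ on $Z_R$.*

**Proof.** Write $D=D(u,w)$. By dominated convergence and Fubini's theorem, the derivative of $\Lambda(\cdot,w)$ at $u$ in the direction $z-u$ is $\langle D,z-u\rangle$. This gives the last sentence of (b).

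In (a), concavity yields $\Lambda(z,w)\le\Lambda(u,w)+\langle D,z-u\rangle\le J(u,w)$. Also $L(z)\le\Lambda(z,w)$ if $Hz\le0$.

In (b), the choices $z=u+h$ with $h\in Z_1$ give $D\le0$. The choice $z=0$ then gives $\langle D,u\rangle=0$. Q.E.D.

For their duality theorem, Farr and Hanson assume that $0$ is feasible, that

$$\sum_jg_j\ge0,\qquad\sum_j\nabla g_j\ge0, \tag{9}$$

and that the optimal solution $\bar z$ satisfies

$$c(t)-f(\bar z(t),t)+\nabla f(\bar z(t),t)'\bar z(t)+\sum_j\int_0^t\big[g_j(\bar z(s),t,s)-\nabla g_j(\bar z(s),t,s)'\bar z(s)\big]ds\ge0. \tag{10}$$

We need neither (10) nor the first half of (9). The second half is replaced by

**(M)** $\nabla G(x,t,s)\ge0$ for $x\ge0$ and $0\le s\le t\le T$.

This holds if each $\nabla g_j\ge0$, and it follows from (9) when there is only one lag.

Next let $b(t)=c(t)+\int_0^tG(0,t,s)\,ds$, so that feasibility of $0$ means $f(0,t)\le b(t)$. If $x\ge0$ and $f_i(x,t)>b_i(t)$, convexity then gives

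$$\sum_kx_k\,\partial_kf_i(x,t)\ \ge\ f_i(x,t)-f_i(0,t)\ >\ b_i(t)-f_i(0,t)\ \ge\ 0. \tag{11}$$

So the hypotheses of [1] already supply a $k$ with $x_k>0$ and $\partial_kf_i(x,t)>0$. The second correction asks that this positivity be uniform:

**(S)** For each $R$ there is $\delta>0$ such that, for almost every $t$, whenever $x\in[0,R]^n$ and $f_i(x,t)>b_i(t)$, some $k$ has $x_k>0$ and $\partial_kf_i(x,t)\ge\delta$.

**Theorem 2.** *Suppose that $0$ is feasible and that (M) and (S) hold. For every optimal solution $\bar z$ of the Primal Problem there is a $\bar w$ such that $(\bar z,\bar w)$ is optimal for the Dual Problem and $J(\bar z,\bar w)=L(\bar z)$.*

The proof rests on the following lemma. Its idea is to lower all coordinates by a common amount, stopping at zero. The amount must cover both the present violation and the supply lost through earlier reductions.

**Lemma 2.** *Under the hypotheses of Theorem 2, for each $R$ there is a constant $C$ such that every $z\in Z_R$ admits a feasible $y\in Z_R$ with $\|z-y\|\le C\|(Hz)^+\|$.*

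**Proof.** Take $\delta$ from (S), let $K$ bound every $|\nabla G_i|$ for $x\in[0,R]^n$, and put $p(t)=|(Hz)^+(t)|$. The equation

$$\delta\,\theta(t)=p(t)+K\int_0^t\theta(s)\,ds \tag{12}$$

has the solution $\theta=(p+KE)/\delta\ge0$, where

$$E(t)=\frac1\delta\int_0^te^{K(t-s)/\delta}p(s)\,ds=\int_0^t\theta(s)\,ds.$$

Define

$$y_k(t)=\big(z_k(t)-\theta(t)\big)^+,\qquad k=1,\dots,n.$$

Then $0\le z_k-y_k\le\theta$, so $\|z-y\|\le nE(T)\le(n/\delta)e^{KT/\delta}\|(Hz)^+\|$.

To check feasibility, fix $i$ and a time $t$ at which (S) applies. If $f_i(y(t),t)\le b_i(t)$, then $(Hy)_i(t)\le0$, because (M) gives $G(y(s),t,s)\ge G(0,t,s)$.

Otherwise (S) provides a $k$ with $y_k(t)>0$ and $\partial_kf_i(y(t),t)\ge\delta$. For this $k$ we have $z_k(t)-y_k(t)=\theta(t)$. The tangent inequalities at $y$, together with (4), give

$$f_i(z(t),t)-f_i(y(t),t)\ge\delta\theta(t),\qquad G_i(z(s),t,s)-G_i(y(s),t,s)\le K\theta(s).$$

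Hence, by (12),

$$(Hy)_i(t)\le(Hz)_i(t)-\delta\theta(t)+K\int_0^t\theta\,ds=(Hz)_i(t)-p(t)\le0 .$$

Q.E.D.

**Proof of Theorem 2.** Choose $R$ with $\bar z\in Z_{R-1}$. The function $\phi$ is Lipschitz on $[0,R]^n$, and the $y$ of Lemma 2 satisfies $L(y)\le L(\bar z)$. So there is $N\ge0$ with

$$L(z)-L(\bar z)\le N\|(Hz)^+\|\qquad\text{for all }z\in Z_R. \tag{13}$$

In $L^1([0,T];\mathbb R^m)\times\mathbb R$, consider the convex sets

$$P=\{(q,a):\ q\ge Hz\text{ and }a\le L(z)-L(\bar z)\text{ for some }z\in Z_R\},$$

$$Q=\{(q,a):\ a>N\|q\|\}.$$

They are disjoint by (13), since $q\ge Hz$ implies $\|q\|\ge\|(Hz)^+\|$. As $Q$ is open, the Hahn–Banach theorem gives a continuous linear functional $\ell$ and a number $\gamma$ with $\ell\le\gamma$ on $P$ and $\ell>\gamma$ on $Q$.

The origin lies in $P$ and in the closure of $Q$, so $\gamma=0$. Since $(0,1)\in Q$ and $(L^1)^*=L^\infty$, we may scale $\ell$ so that $\ell(q,a)=a-\langle\bar w,q\rangle$ with $\bar w\in L^\infty$.

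The set $P$ contains $(q,0)$ for every $q\ge0$, whence $\bar w\ge0$. It also contains $(Hz,L(z)-L(\bar z))$ for every $z\in Z_R$. Together with $H\bar z\le0$, this gives

$$\Lambda(z,\bar w)\le L(\bar z)\le\Lambda(\bar z,\bar w),\qquad z\in Z_R .$$

Thus $\bar z$ maximizes $\Lambda(\cdot,\bar w)$ on $Z_R$, with value $L(\bar z)$. By Lemma 1(b), $(\bar z,\bar w)$ is dual feasible and $J(\bar z,\bar w)=L(\bar z)$. By Lemma 1(a), it is optimal. Q.E.D.

Theorem 2 remains true when all constraints, including the feasibility of $0$, are imposed at every $t$. By (M), a function feasible almost everywhere becomes feasible everywhere when it is set to $0$ on the exceptional null set. So $\bar z$ is also optimal in the almost everywhere sense, and the theorem yields $\bar w$. On the null set where (6) fails, replace $\bar w(t)$ by a sufficiently large multiple of $(1,\dots,1)'$. This changes no integral and, by (4), restores (6). A single multiple suffices if the sums in (4) are bounded away from zero along $\bar z$.

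**Corollary 2.1.** *Let $0$ be feasible and let (M) hold. Suppose there is $\delta_0>0$ such that each pair $(i,t)$ satisfies at least one of the following:*

*(i) for all $k$ and $x\ge0$, either $\partial_kf_i(x,t)=0$ or $\partial_kf_i(x,t)\ge\delta_0$;*

*(ii) $b_i(t)-f_i(0,t)\ge\delta_0$.*

*Then the conclusion of Theorem 2 holds.*

**Proof.** To verify (S), let $k$ index the largest term on the left of (11). That term is positive, so $x_k>0$. In case (i), $\partial_kf_i\ge\delta_0$. In case (ii), the term exceeds $\delta_0/n$, so $\partial_kf_i\ge\delta_0/(nR)$. Q.E.D.

For linear $f$, condition (i) is Levinson's, and it is automatic for a constant nonnegative matrix. The linear duality theorem of [7] therefore follows from Theorem 1 and this corollary.

**Corollary 2.2.** *Assume only the conditions of Section 1, and let $\bar z\in Z_{R-1}$ be optimal. If (13) holds for some $N\ge0$, the conclusion of Theorem 2 holds for $\bar z$. Otherwise no dual feasible pair has the value $L(\bar z)$.*

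**Proof.** The hypotheses of Theorem 2 served only to obtain (13). Conversely, let $(u,w)$ be dual feasible with $J(u,w)=L(\bar z)$. Lemma 1(a) gives $L(z)-L(\bar z)\le\langle w,Hz\rangle\le\|w\|_\infty\|(Hz)^+\|$. Q.E.D.

**Theorem 3 (Complementary Slackness and Kuhn–Tucker Conditions).** *Suppose that $0$ is feasible and that (M) and (S) hold. A feasible $\bar z$ is optimal if and only if some $w\ge0$ in $L^\infty$ satisfies*

$$D(\bar z,w)\le0,\qquad\langle D(\bar z,w),\bar z\rangle=0,\qquad\langle w,H\bar z\rangle=0 .$$

*For optimal $\bar z$, these relations hold whenever $(\bar z,w)$ is dual optimal.*

**Proof of Theorem 3.** For dual feasible $(\bar z,w)$,

$$J(\bar z,w)-L(\bar z)=-\langle w,H\bar z\rangle-\langle D(\bar z,w),\bar z\rangle$$

is a sum of two nonnegative terms. The relations therefore say exactly that $(\bar z,w)$ is dual feasible with value $L(\bar z)$. Apply Theorem 2 and Lemma 1(a). Q.E.D.

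The last result shows what survives without (M) and (S). It uses a quadratic penalty, a device applied to linear programming duality by Korman, McCann and Seis [6].

**Theorem 4.** *Suppose that (7) holds and that the Primal Problem is feasible, with constraints imposed almost everywhere. Then the infimum of the Dual Problem equals the maximum of the Primal Problem.*

**Proof of Theorem 4.** Keep $B,R_0,V$ from the proof of Theorem 1, and let $\bar z$ be optimal. Put $\sigma=TR_0+1$, and choose $R\ge R_0$ with

$$A(R-1)/m\ge1+B(1+\sigma).$$

For $\nu=1,2,\dots$, weak compactness gives a maximizer $u_\nu$ of $L-\frac\nu2V$ on $Z_R$. Set $w_\nu=\nu(Hu_\nu)^+$. Differentiation at the maximum gives

$$\langle D(u_\nu,w_\nu),z-u_\nu\rangle\le0,\qquad z\in Z_R. \tag{14}$$

Comparison with $\bar z$ shows that $V(u_\nu)=O(1/\nu)$, and hence $\|w_\nu\|=O(\sqrt\nu)$. Pass to a subsequence along which $u_\nu$ converges weakly. The limit has $V=0$ and so is feasible. Consequently $\limsup L(u_\nu)\le L(\bar z)$. Since $u_\nu\ge0$, weak convergence also gives $\|u_\nu\|\le\sigma$ for large $\nu$.

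In (14), take $z=0$ on an arbitrary measurable set and $z=u_\nu$ elsewhere. This shows that $u_\nu'D(u_\nu,w_\nu)\ge0$ almost everywhere. Thus, with $C_1$ independent of $\nu$ and $t$,

$$u_\nu(t)'\,\nabla f(u_\nu(t),t)\,w_\nu(t)\le C_1(1+\|w_\nu\|)=O(\sqrt\nu)\quad\text{a.e.} \tag{15}$$

Suppose that $\nu$ is large and $|u_\nu(t)|>R-1$. The index $i$ in (8) then has $(Hu_\nu)_i(t)\ge1$, and convexity gives

$$u_\nu(t)'\nabla f_i(u_\nu(t),t)\ge f_i(u_\nu(t),t)-f_i(0,t)\ge1.$$

By (4), the left side of (15) is then at least $\nu$. For large $\nu$ this can happen only on a null set, so $u_\nu\in Z_{R-1}$.

By (14) and Lemma 1(b), $(u_\nu,w_\nu)$ is dual feasible and

$$J(u_\nu,w_\nu)=L(u_\nu)-\nu V(u_\nu)\le L(u_\nu).$$

The dual infimum is therefore at most $L(\bar z)$. Lemma 1(a) gives the reverse inequality. Q.E.D.

## 3. EXAMPLES SHOWING THAT NEITHER CORRECTION CAN BE OMITTED

In each example $n=1$, $m=2$, $\phi(x)=x$, $f_1(x,t)=x$, $f(0,t)=0$, $c\ge0$ and $\sum_jg_j=0$. Hence $0$ is feasible, conditions (4), (7) and (9) hold, and (10) follows from the convexity of $f$. All the hypotheses of Theorem 2 of [1] are met.

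**Example 1: (M) holds and (S) fails.** Take $T=1$, $g_j=0$, and

$$f(x,t)=\big(x,\ [(x-1)^+]^2\big)',\qquad c=(2,0)'.$$

The constraints reduce to $0\le z\le1$, so $\bar z=1$ and $L(\bar z)=1$. With $u=\bar z$, dual feasibility forces $w_1\ge1$, and then

$$J(\bar z,w)=2\int_0^1w_1\,dt\ge2.$$

The conclusion of the theorem is false for this problem.

The conclusion can also fail with linear data. Take instead $f=(x,tx)'$ and $c=(2,t)'$. Again $\bar z=1$ is optimal. Raising it to $2$ on $[0,\varepsilon]$ increases $L$ by $\varepsilon$, while $\|(Hz)^+\|=\varepsilon^2/2$. So (13) fails for every $N$, and Corollary 2.2 applies.

**Example 2: (S) holds and (M) fails.** Take $T=2$, $\alpha_0=0$, $\alpha_1=1$, and

$$f=(x,0)',\qquad c=(2,1)',\qquad g_0=(0,-x)',\qquad g_1=(0,x)'.$$

Condition (S) holds with $\delta=1$. The constraints are

$$0\le z(t)\le2,\qquad\int_{t-1}^tz(s)\,ds\le1 .$$

By continuity, the second holds at $t=1$ and $t=2$. Hence $L\le2$, and $\bar z=1$ is optimal. Raising it to $2$ on $[2-\varepsilon,2]$ increases $L$ by $\varepsilon$, while $\|(Hz)^+\|=\varepsilon^2/2$. By Corollary 2.2, no dual feasible pair has the value $2$.

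In all these problems, Theorem 4 and Corollary 2.2 show that the dual infimum equals the primal maximum but is not attained.

## REFERENCES

[1] W. H. Farr and M. A. Hanson, *Continuous time programming with nonlinear time delayed constraints*, FSU Statistics Report M248, Florida State University, 1972. All comments above concern this report; the later journal version was not consulted.

[2] J. V. Burke, An exact penalization viewpoint of constrained optimization, *SIAM J. Control Optim.* 29 (1991), 968–998.

[3] D. Gale, A geometric duality theorem with economic applications, *Rev. Econom. Stud.* 34 (1967), 19–24.

[4] R. C. Grinold, Continuous programming part one: linear objectives, *J. Math. Anal. Appl.* 28 (1969), 32–51.

[5] M. A. Hanson and B. Mond, A class of continuous convex programming problems, *J. Math. Anal. Appl.* 22 (1968), 427–437.

[6] J. Korman, R. J. McCann and C. Seis, An elementary approach to linear programming duality with application to capacity constrained transport, *J. Convex Anal.* 22 (2015), 797–808.

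[7] N. Levinson, A class of continuous linear programming problems, *J. Math. Anal. Appl.* 16 (1966), 73–83.

[8] R. B. Moreira, M. R. C. do Monte and V. A. de Oliveira, A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions, arXiv:2605.29898 (2026).

[9] T. W. Reiland and M. A. Hanson, Generalized Kuhn–Tucker conditions and duality for continuous nonlinear programming problems, *J. Math. Anal. Appl.* 74 (1980), 578–598.

[10] M. Schechter, Duality in continuous linear programming, *J. Math. Anal. Appl.* 37 (1972), 130–141.

[11] A. Shapiro, On duality theory of conic linear problems, in *Semi-Infinite Programming: Recent Advances*, Kluwer, 2001, 135–165.

[12] W. F. Tyndall, A duality theorem for a class of continuous linear programming problems, *J. Soc. Indust. Appl. Math.* 13 (1965), 644–666.

[13] H.-C. Wu, Strong duality theorem for continuous-time linear programming problems, arXiv:1405.2190 (2014).

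**Abstract.** The duality theorem in Farr and Hanson's 1972 report on concave programs with time delayed constraints is false as printed. Its full conclusion is proved here when zero is feasible, the combined delay kernel is nondecreasing, and a uniform slope condition weaker than Levinson's holds. The proof consists of an explicit restoration of feasibility and one separation argument. Examples show that neither of the last two hypotheses can be omitted. Without them, the optimal values still agree for feasible problems with almost everywhere constraints, under the uniform positivity used in the report's existence proof.

**Key words:** continuous time programming, time delay, duality, error bound, exact penalty.
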